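\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\theoremstyle{definition}
\newtheorem{example}[proposition]{Example}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{On the decay of the inverse Cholesky factor\\ of reordered planar M-matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known decay bounds for inverse Cholesky factors deteriorate with the condition number of the matrix, or with the ellipticity constants of an underlying operator. We show that for planar M-matrices a permutation removes this dependence. Let $S$ be an $N\times N$ symmetric positive definite M-matrix with a planar graph. Up to signs, this includes every Kronecker sum of two symmetric positive definite tridiagonal matrices. There is an ordering, depending on $S$, in which each row of the exact inverse factor $L^{-\top}$ has at most $C\log^5 N\,\log^2(1/\varepsilon)$ entries larger than $\varepsilon$ times the norm of the row, for all $\varepsilon\le 1/e$. The constant $C$ is absolute. As a consequence, the reordered matrix has triangular approximate inverse factors of nearly linear size, whatever its conditioning. The power of $\log(1/\varepsilon)$ is optimal, already for the five-point Laplacian, and no ordering gives a polylogarithmic bound for the seven-point Laplacian in three dimensions. The upper bounds extend to positive definite H-matrices whose graph excludes a fixed minor.
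\end{abstract}

\section{Introduction}
Let $S=LL^\top$ be the Cholesky factorization of a sparse symmetric positive definite (SPD) matrix of order $N\ge2$, and let $Z=L^{-\top}$, so that
\[
S^{-1}=ZZ^\top,\qquad Z^\top SZ=I .
\]
We ask how many entries of $Z$ are of significant size. Our starting point is the Kronecker sum
\begin{equation}\label{eq:kron}
S=M_1\otimes I+I\otimes M_2,\qquad M_1,M_2\ \text{tridiagonal and SPD}.
\end{equation}
The graph $\GG$ of $S$ has an edge $xy$ whenever $x\ne y$ and $S_{xy}\ne0$. For \eqref{eq:kron} it is a subgraph of a rectangular grid, hence planar. Moreover, a similarity by a diagonal matrix of signs makes the off-diagonal entries of $M_1$ and $M_2$, and thus of $S$, nonpositive. Up to signs, \eqref{eq:kron} is therefore an SPD M-matrix, or \emph{Stieltjes matrix}, with a planar graph. This class also contains the five-point discretizations of $-(a_1u_x)_x-(a_2u_y)_y$ with Dirichlet conditions and arbitrary positive coefficients, on arbitrarily graded tensor meshes.

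For a matrix of bandwidth $b$ and condition number $\kappa$, the estimate of \cite{DMS} leads to the bound of \cite{BT},
\begin{equation}\label{eq:classical}
|Z_{ij}|\le\gamma_0\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{|i-j|/b},
\end{equation}
with $\gamma_0$ independent of $i,j$. Canuto, Simoncini and Verani \cite{CSV1} showed that for \eqref{eq:kron} the decay of $S^{-1}$ is governed by distance in the grid rather than by $|i-j|$, and they studied the consequences for $Z$. One of their aims, pursued in \cite{CSV2}, was to discard most entries of $Z$ and obtain a sparse, nearly orthonormal polynomial basis. Their bounds and the later ones in \cite{BS} depend on the spectrum, as does \eqref{eq:classical}, and they weaken as the discretization is refined.

Unlike $S^{-1}$, the factor $Z$ changes substantially when the unknowns are reordered \cite{BT,BrT}. On planar graphs, nested dissection leaves $O(N^{3/2})$ nonzeros in $Z$. Bridson and Tang \cite{BrT} argued that anisotropic problems need orderings that use the values of the entries, and proposed heuristics. The closest rigorous results we know are those of Sch\"afer, Sullivan and Owhadi \cite{SSO} on the \emph{screening effect}; see also \cite{SKO}. For Green's matrices of elliptic operators in dimension $d$, in a coarse-to-fine ordering, they show that $O(N\log N\log^d(N/\varepsilon))$ entries of the factor suffice for accuracy $\varepsilon$. Their constants depend on the norms of the operator and of its inverse, and on the uniformity of the points. If the order of the operator is at most $d$, point values must also be replaced by a multiresolution basis. Approximate Gaussian elimination \cite{KS} is insensitive to the coefficients, but it modifies the Schur complements and produces a sparse substitute for $L$, not for $Z$.

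We prove that every Stieltjes matrix with a planar graph can be reordered so that
\begin{equation}\label{eq:intro}
\#\{j:\ |Z_{ij}|\ge e^{-T}\|Z_{i,:}\|\}\le C\,T^2\log^5N
\qquad\text{for all $i$ and all $T\ge1$},
\end{equation}
where $\|\cdot\|$ is the Euclidean norm. The ordering depends on the entries of $S$, but $C$ does not. Thus the dependence on the accuracy obtained in \cite{SSO} for $d=2$ holds for this whole class, with no assumption on contrast, anisotropy or grading and with no change of basis. The price is four more powers of $\log N$.

The proof joins strongly correlated pairs of unknowns by paths. Planarity forces many of these paths to meet. Our main new tool, Proposition~\ref{prop:upper}, shows that many intersections can only occur if deleting some single unknown weakens many entries of the inverse. Such unknowns are selected greedily and are numbered last.

Section~\ref{sec:sub} carries out this selection. In Section~\ref{sec:chol} we prove \eqref{eq:intro}, derive sparse approximate inverses, and show that the power $T^2$ is optimal. Section~\ref{sec:gen} treats H-matrices and excluded minors, and shows that \eqref{eq:intro} fails for sums of three Kronecker products.

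\section{Decay in the inverses of principal submatrices}\label{sec:sub}
In this section $S$ is a Stieltjes matrix with index set $V$. We put $\ell=1+\lceil\log_2N\rceil$, so that $2^\ell\ge2N$. The letters $C,c$ denote positive absolute constants that may change from line to line.

For $X\subset V$, delete the rows and columns of $S$ in $X$, invert, and pad the result with zeros to obtain an $N\times N$ matrix $G_X$. For $x,y,v\notin X$ let
\[
g_v^X=\frac{G_X(\cdot,v)}{G_X(v,v)},\qquad
\rho_X(x,y)=\frac{G_X(x,y)}{\sqrt{G_X(x,x)G_X(y,y)}},\qquad
d_X=-\log\rho_X .
\]
If $x$ or $y$ lies in $X$, set $\rho_X(x,y)=0$ and $d_X(x,y)=\infty$. We omit $X$ from the notation when it is fixed.

The correlations $\rho_X$ do not change if $S$ is replaced by $\Delta S\Delta$ with $\Delta$ positive and diagonal. Taking $\Delta=\mathrm{diag}(S^{-1}\one)$, we assume throughout this section that $S$ has positive row sums. The numbers $P_{xy}=-S_{xy}/S_{xx}$, $x\ne y$, are then the transition probabilities of a random walk which dies with positive probability at each step. The Neumann series gives
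\begin{equation}\label{eq:walks}
G_X(x,y)=\frac1{S_{yy}}\sum_{\omega}P(\omega),
\end{equation}
where $\omega$ runs over the walks from $x$ to $y$ that avoid $X$, and $P(\omega)$ is the product of the transition probabilities along $\omega$.

We need a few standard consequences. Splitting a walk at its first visit to $v$ shows that $g^X_v(x)$ is the probability of reaching $v$ from $x$ without entering $X$. Hence
\begin{equation}\label{eq:basic}
0\le G_X(x,y)\le\min\{G_X(x,x),G_X(y,y)\},\qquad
\rho_X(x,y)^2=g^X_x(y)\,g^X_y(x),
\end{equation}
and \emph{both $g_v^X$ and $\rho_X$ are nonincreasing in $X$}. Deleting one more index is a rank-one update,
\begin{equation}\label{eq:update}
G_{X\cup\{v\}}(x,y)=G_X(x,y)-\frac{G_X(x,v)G_X(v,y)}{G_X(v,v)}\ \ge0 .
\end{equation}
So $d_X$ satisfies the triangle inequality. If $G_X(x,y)>0$, the fraction of this entry that is lost by deleting $v$ is
\[
h_{xy}(v)=\frac{G_X(x,v)G_X(v,y)}{G_X(x,y)G_X(v,v)}\in[0,1].
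\]
Finally, let $B\subset V\setminus X$ and $v\notin X\cup B$. Splitting a walk at its first visit to $B$ gives $G_X(v,v)-G_{X\cup B}(v,v)\le\sum_{z\in B}g^X_z(v)G_X(z,v)$, that is,
\begin{equation}\label{eq:union}
\frac{G_{X\cup B}(v,v)}{G_X(v,v)}\ge1-\sum_{z\in B}\rho_X(v,z)^2 .
\end{equation}

We proceed in two steps. In the first (Propositions~\ref{prop:unity}--\ref{prop:upper}), $X$ is fixed and $\GG$ is arbitrary, and we bound a number of path intersections in terms of $h$. In the second (Propositions~\ref{prop:lower}--\ref{prop:screen}) we use planarity to choose $X$.

We start with a partition of unity. It is a form of the known stability of inverse M-matrices under entrywise powers \cite{DMSM}, and we include a proof.

\begin{proposition}\label{prop:unity}
Let $\emptyset\ne A\subset V\setminus X$ and $q\ge1$. There are numbers $\nu_v\in[0,1]$ such that $F(z)=\sum_{v\in A}\nu_v\,g_v(z)^q$ equals $1$ on $A$ and is at most $1$ on $V$.
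\end{proposition}

\begin{proof}
The matrix $K=(G(u,v)^q)_{u,v\in A}$ is symmetric, has nonnegative entries and has a positive diagonal. So $\frac12\alpha^\top K\alpha-\one^\top\alpha$ has a minimizer over $\alpha\ge0$. It satisfies $K\alpha\ge\one$, with equality on its support $A_0$. Put $\nu_v=\alpha_vG(v,v)^q$. Then $F\ge1$ on $A$ and $F=1$ on $A_0$.

If $z\notin A_0\cup X$, then $g_v(z)=\sum_uP_{zu}g_v(u)$ for all $v\in A_0$. By Jensen's inequality, $F(z)\le\sum_uP_{zu}F(u)<\max F$. The maximum of $F$ is thus attained on $A_0$, and equals $1$. Lastly, $\nu_v\le F(v)\le1$.
\end{proof}

The next statement supplies the paths. A maximum over the empty set is taken to be zero.

\begin{proposition}\label{prop:path}
Let $x\ne y$ and $d(x,y)<\infty$. There are a random path $\gamma$ from $x$ to $y$ in $\GG-X$ and weights $\mu(z)\ge0$, with $\sum_z\mu(z)\le C\ell^2(1+d(x,y))$, for which the following holds. If $v\notin X$, and the vector $g$ satisfies $0\le g\le g_v$ and $g^\top Sg\le2/G(v,v)$, then
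\[
\Big(\EE\max\big\{g(z)^{\ell+2}:\ z\in\gamma,\ G(z,z)\le2G(v,v)\big\}\Big)^2
\le h_{xy}(v)\sum_z\mu(z)\,g(z)^{2\ell}.
\]
\end{proposition}

\begin{proof}
See the Appendix.
\end{proof}

Below, a \emph{pair} is a set $\pi=\{x,y\}$ of two distinct vertices. Two paths \emph{meet} if they have a common vertex.

\begin{proposition}\label{prop:upper}
Let $T\ge1$, let $\Gamma$ be a set of $m\ge1$ pairs with $d(\pi)\le T$, and let
\[
H=\max_{v\notin X}\sum_{\pi\in\Gamma}h_\pi(v).
\]
The two vertices of each $\pi\in\Gamma$ can be joined by a path $\gamma_\pi$ in $\GG$ so that
\[
\#\big\{\{\pi,\pi'\}:\ \pi\ne\pi',\ \gamma_\pi\text{ meets }\gamma_{\pi'}\big\}\le C\,H\,m\,T\ell^3 .
\]
\end{proposition}

\begin{proof}
For integer $s$ let
\[
A_s=\{z:\ 2^s\le G(z,z)<2^{s+1}\},\qquad B_s=\{z:\ G(z,z)\ge2^{s+\ell+1}\}.
\]
The sets $A_s$ partition $V\setminus X$. For $v\in A_s$ put $\hat g_v=g_v^{X\cup B_s}$, so that $0\le\hat g_v\le g_v$. If $z\in B_s$, then $\rho(v,z)^2\le G(v,v)/G(z,z)\le1/(2N)$ by \eqref{eq:basic}. Hence \eqref{eq:union} gives
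\[
\hat g_v^\top S\hat g_v=1/G_{X\cup B_s}(v,v)\le2/G(v,v),
\]
and $\hat g_v$ is admissible in Proposition~\ref{prop:path}.

For each nonempty $A_s$ apply Proposition~\ref{prop:unity}, with $X\cup B_s$ in place of $X$ and $q=2\ell$. We obtain functions $F_s=\sum_{v\in A_s}\nu_v\hat g_v^{\,2\ell}$. We claim that for $z\in A_t$,
\begin{equation}\label{eq:two}
\sum_{v\notin X}\nu_v\,\hat g_v(z)^{2\ell}\le\ell+3,\qquad
\sum_{v\in A_t}\nu_v\,\hat g_v(z)^{2\ell+4}\ge\frac1{32}.
\end{equation}
If $s\le t-\ell-1$, then $z\in B_s$ and $F_s(z)=0$. The $\ell+2$ indices $t-\ell\le s\le t+1$ contribute at most $1$ each. If $v\in A_s$ with $s\ge t+2$, then $\hat g_v(z)\le G(z,z)/G(v,v)\le1/2$, so these $v$ together contribute at most $N4^{-\ell}\le1/2$. This proves the first bound. Likewise, the terms with $\hat g_v(z)\le1/2$ contribute at most $1/2$ to $F_t(z)=1$, and the remaining terms give the second bound.

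Now take independent paths $\gamma_\pi$, with weights $\mu_\pi$, from Proposition~\ref{prop:path}. For $v\in A_s$ let $\xi_{\pi,v}$ be the maximum of $\hat g_v^{\,\ell+2}$ on $\gamma_\pi\cap A_s$. If $\gamma_\pi$ meets $\gamma_{\pi'}$, then $\sum_v\nu_v\xi_{\pi,v}\xi_{\pi',v}\ge1/32$ by \eqref{eq:two}. By independence, Proposition~\ref{prop:path} and the Cauchy--Schwarz inequality, the expected value of the number in the statement is at most
\begin{align*}
32\sum_v\nu_v\Big(\sum_\pi\EE\,\xi_{\pi,v}\Big)^2
&\le32\sum_v\nu_v\Big(\sum_\pi h_\pi(v)\Big)\Big(\sum_\pi\sum_z\mu_\pi(z)\hat g_v(z)^{2\ell}\Big)\\
&\le32H(\ell+3)\sum_\pi\sum_z\mu_\pi(z)\ \le\ CHmT\ell^3 .
\end{align*}
Some realization does not exceed the expected value.
\end{proof}

The matching lower bound is a version of the crossing lemma \cite{ACNS} for paths in a graph, and is essentially contained in \cite[Section 3]{BLR}. We give a short proof, using the double subdivision device of \cite{KL}. It relies on Mader's theorem \cite{Mader}: for each graph $\mathcal F$ there is $\sigma\ge1$ such that every graph with $k$ vertices and more than $\sigma k$ edges contains a subdivision of $\mathcal F$. We fix the value of $\sigma$ for the graph $\mathcal F$ obtained by subdividing each edge of $K_5$ twice.

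\begin{proposition}\label{prop:lower}
Let $\GG$ be planar. Let $\Gamma$ be a set of $m\ge2\sigma k$ pairs taken from $k\ge1$ vertices, and join each pair $\pi$ by a path $\gamma_\pi$ in $\GG$. Then the number $\chi$ of sets $\{\pi,\pi'\}$ such that $\pi\cap\pi'=\emptyset$ and $\gamma_\pi$ meets $\gamma_{\pi'}$ is at least $m^3/(8\sigma^2k^2)$.
\end{proposition}

\begin{proof}
Regard $\Gamma$ as a graph, for the moment with arbitrary $m$ and $k$. Suppose that $\chi=0$ and $m>\sigma k$. Then $\Gamma$ contains five vertices connected by ten internally disjoint routes, each with at least three edges. Let $W_i$ be the union of the $\gamma_\pi$ over the four route edges at the $i$-th vertex. Let $W_{ij}$ be the union of the $\gamma_\pi$ over the edges of route $ij$ other than its first and last. All these sets are connected. Since $\chi=0$, the $W_i$ are pairwise disjoint, so are the $W_{ij}$, and $W_{ij}$ meets $W_r$ exactly when $r\in\{i,j\}$. Shortest paths from $W_i$ to $W_j$ within $W_{ij}$ then produce a $K_5$ minor of $\GG$, which is impossible.

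By deleting one pair from each set counted by $\chi$, we conclude that $\chi\ge m-\sigma k$ always holds. Apply this after retaining each of the $k$ vertices independently with probability $p=2\sigma k/m$. Taking expectations gives $p^4\chi\ge p^2m-p\sigma k$, which is the claim.
\end{proof}

We now combine the two bounds. The greedy choice below is reminiscent of the construction of hub labels in \cite{CHKZ}. The preliminary random deletion uses the familiar picture of a walk among random traps; see, e.g., \cite{BV}. From now on
\[
\Lambda(T)=C_1T(T+\ell)\ell^3,
\]
where $C_1$ is a sufficiently large absolute constant.

\begin{proposition}\label{prop:halve}
Let $\GG$ be planar, $X\subset V$ and $T\ge1$. Let $\Gamma$ be a set of $m\ge1$ pairs taken from $k$ vertices. There is $X'\supset X$ with $|X'\setminus X|\le\Lambda(T)k^2/m$ such that at most $m/2$ pairs of $\Gamma$ satisfy $d_{X'}(\pi)\le T$.
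\end{proposition}

\begin{proof}
If $m<4\sigma k$, add all $k$ vertices to $X$. So assume $m\ge4\sigma k$. Given $X'$, call $\pi\in\Gamma$ \emph{close} if $d_{X'}(\pi)\le T$. Whenever more than $m/2$ pairs are close, Propositions~\ref{prop:upper} and~\ref{prop:lower}, applied to the close pairs, give a vertex $v\notin X'$ with
\begin{equation}\label{eq:gain}
\sum_{\pi\text{ close}}h_\pi(v)\ge H_0:=\frac{c\,m^2}{k^2\,T\ell^3}.
\end{equation}
Here $h$ refers to $X'$. Deleting $v$ also lowers the diagonal of $G_{X'}$, which works against us. We first make this effect small.

Let $\deg(x)$ be the number of pairs of $\Gamma$ containing $x$, and let $p=4(\ell+3)/H_0$. Put each vertex $x$ into a set $R$ independently, with probability $\min\{1,p\deg(x)\}$. Then $\EE|R|\le2pm$. For $v\notin X$, run an independent random walk from $v$, killed on $X$. Let $\tau_v$ be the total degree of the distinct vertices that it visits before entering $R$.

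Fix a trajectory. If $\tau_v>t$, then its shortest initial segment of total degree greater than $t$ avoids $R$, and this has probability at most $e^{-pt}$. Hence $\EE(\tau_v-\ell/p)_+\le e^{-\ell}/p\le1/(Np)$. By Markov's inequality, with probability at least $1/3$ we have both $|R|\le6pm$ and $\sum_v\EE[(\tau_v-\ell/p)_+\mid R]\le3/p$. Fix such an $R$. By \eqref{eq:basic}, $\rho_{X\cup R}(v,x)^2$ is at most the probability that the walk from $v$ visits $x$ before entering $R$. Therefore, for $X'=X\cup R$,
\begin{equation}\label{eq:diag}
\sum_x\deg(x)\,\rho_{X'}(v,x)^2\le\frac{\ell+3}p=\frac{H_0}4\qquad\text{for all }v\in V.
\end{equation}
By monotonicity, \eqref{eq:diag} remains true when $X'$ is enlarged.

Start from $X'=X\cup R$. As long as more than $m/2$ pairs are close, add to $X'$ a vertex $v$ satisfying \eqref{eq:gain}. We claim that the resulting increase $\delta\ge0$ in the distance of a close pair $\{x,y\}$ satisfies
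\begin{equation}\label{eq:incr}
\min\{\delta,1\}\ge h_{xy}(v)-2\rho(x,v)^2-2\rho(y,v)^2 ,
\end{equation}
where the right-hand side is evaluated before $v$ is added. If one of the two squared correlations exceeds $1/2$, the right-hand side is negative. Otherwise \eqref{eq:update} gives
\[
\delta=-\log(1-h_{xy}(v))+\tfrac12\log(1-\rho(x,v)^2)+\tfrac12\log(1-\rho(y,v)^2).
\]
Then \eqref{eq:incr} follows from $h\le\min\{1,-\log(1-h)\}$ and from $\log(1-t)\ge-2t$ on $[0,1/2]$.

By \eqref{eq:gain}--\eqref{eq:incr}, each step increases $\sum_{\pi\in\Gamma}\min\{d_{X'}(\pi),T+1\}$ by at least $H_0/2$. This sum lies between $0$ and $m(T+1)$. The total number of added vertices is thus at most
\[
6pm+2m(T+1)/H_0\le C(T+\ell)m/H_0\le\Lambda(T)k^2/m.\qedhere
\]
\end{proof}

The last result of this section is a screening estimate that does not involve the entries of $S$.

\begin{proposition}\label{prop:screen}
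Let $\GG$ be planar, $U\subset V$, and $T,D\ge1$. There is $X\subset V$ with $|X|\le34\,\Lambda(2T)\,|U|/D$ such that
\[
\#\{u\in U:\ \rho_X(x,u)\ge e^{-T}\}\le D\qquad\text{for every }x\in V .
\]
\end{proposition}

\begin{proof}
Write $\Lambda=\Lambda(2T)$ and $k=|U|$. We start from $X=\emptyset$, and denote by $m$ the current number of pairs in $U$ with $d_X\le2T$. While $m>kD$, apply Proposition~\ref{prop:halve} to these pairs. Each application at least halves $m$, so the costs $\Lambda k^2/m$ add up to at most $2\Lambda k/D$.

Next, suppose that for some $x$ the set $U'=\{u\in U:d_X(x,u)\le T\}$ has $r>D$ elements. Then $r\ge2$, and all $\binom r2\ge r^2/4$ pairs in $U'$ have distance at most $2T$. Apply Proposition~\ref{prop:halve} to them. This adds at most $4\Lambda$ vertices to $X$ and lowers $m$ by at least $D^2/8$. Since $m\le kD$, this can happen at most $8k/D$ times.
\end{proof}

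\section{On the decay of the inverse Cholesky factor}\label{sec:chol}
Once the unknowns are numbered $1,\dots,N$, let $X_j=\{j+1,\dots,N\}$ and let $z_j$ be the $j$-th column of $Z$. The leading blocks of $L$ are the Cholesky factors of the leading blocks of $S$. Therefore
\begin{equation}\label{eq:cols}
G_{X_j}=\sum_{r\le j}z_rz_r^\top,\qquad z_j=\frac{G_{X_j}(\cdot,j)}{\sqrt{G_{X_j}(j,j)}} .
\end{equation}
For $i\le j$ we write $\rho_{ij}=\rho_{X_j}(i,j)$. The following is our main result.

\begin{theorem}\label{thm:main}
Let $S$ be a Stieltjes matrix of order $N\ge2$ with a planar graph.

i) In any ordering, $|Z_{ij}|\le\rho_{ij}\|Z_{i,:}\|$ and $|L_{ji}|\le\rho_{ij}\|L_{j,:}\|$ for $i\le j$.

ii) There is an ordering such that, for all $i$ and all $T\ge1$,
\[
\#\{j\ge i:\ \rho_{ij}\ge e^{-T}\}\le C\,T^2\log^5N .
\]
In this ordering \eqref{eq:intro} holds, and the $r$-th largest modulus in row $i$ of $Z$ is at most
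\[
\|Z_{i,:}\|\,\exp\Big(1-\sqrt{r/(C\log^5N)}\Big).
\]
\end{theorem}

\begin{proof}
i) By \eqref{eq:cols}, $Z_{ij}=\rho_{ij}\,G_{X_j}(i,i)^{1/2}$ and $G_{X_j}(i,i)\le\|Z_{i,:}\|^2$. For $L$ we may assume $i<j$. Let $\Sigma$ be the Schur complement left after eliminating $1,\dots,i-1$. Then $L_{ji}=\Sigma_{ij}/\sqrt{\Sigma_{ii}}$ and $\Sigma_{jj}\le S_{jj}=\|L_{j,:}\|^2$. The $2\times2$ block of $\Sigma$ on $\{i,j\}$ is the inverse of the same block of $G_Y$, where $Y=X_i\setminus\{j\}\supset X_j$. Hence $|\Sigma_{ij}|/\sqrt{\Sigma_{ii}\Sigma_{jj}}=|\rho_Y(i,j)|\le\rho_{ij}$.

ii) Put $T_a=2^a$ and $D_a=C_2T_a^2\ell^4$ for $a=0,\dots,\ell$. Let $U_0=V$. Given $U_s$, apply Proposition~\ref{prop:screen} to $U_s,T_a,D_a$ for each $a$, and let $U_{s+1}$ be the union of the resulting sets. If the absolute constant $C_2$ is large enough, then
\[
|U_{s+1}|\le\frac{C}{C_2}\,|U_s|\sum_{a=0}^{\ell}\Big(\frac1\ell+\frac1{T_a}\Big)\le\frac{|U_s|}2 .
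\]
So $U_\ell$ is empty. The sets $U_s$ need not be nested. Define the \emph{level} of a vertex as the largest $s$ for which it belongs to $U_s$, and number the vertices by nondecreasing level.

If $j$ has level $s$, then $j\in U_s$ and $U_{s+1}\subset X_j$. By monotonicity and the choice of $U_{s+1}$, for each $i$ at most $D_a$ indices $j$ of level $s$ have $\rho_{ij}\ge e^{-T_a}$. Summing over the levels gives at most $C_2T_a^2\ell^5$ indices. For general $T\le2^\ell$, round $T$ up to the next $T_a$. For $T>2^\ell$ the claim is trivial.

Finally, if the $r$-th largest modulus is $e^{-t}\|Z_{i,:}\|$, apply the count with $T=1+t$.
\end{proof}

Changing the signs of the unknowns does not affect the moduli of the entries of $L$ and $Z$. So the bounds on these entries, and the next proposition, hold for every matrix \eqref{eq:kron}.

The paths and partitions of unity of Section~\ref{sec:sub} are needed only in the analysis. The construction itself updates $G_X$, maximizes the sum in \eqref{eq:gain}, and samples $R$ until $|R|\le6pm$ and \eqref{eq:diag} hold. It uses an expected polynomial number of exact arithmetic operations. We do not claim a fast algorithm.

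If small entries of $Z$ are simply set to zero, the error in $Z^\top SZ=I$ may be amplified by the conditioning of $S$. This is avoided by recomputing each column on the retained pattern, as in the factorized sparse approximate inverses of \cite{KY}.

\begin{proposition}\label{prop:fsai}
Let $S$ be as in Theorem~\ref{thm:main}, in the ordering of part ii). For every $\varepsilon\in(0,1)$ there is an upper triangular matrix $\hat Z$, with at most $C\log^5N\log^2(N/\varepsilon)$ nonzeros in each row, such that
\[
\|\hat Z^\top S\hat Z-I\|_F\le\varepsilon .
\]
\end{proposition}

\begin{proof}
Let $T=\log(5N/\varepsilon)$ and $Y_j=X_j\cup\{i<j:\rho_{ij}<e^{-T}\}$. Let $\hat Z$ have the columns $\hat z_j=G_{Y_j}(\cdot,j)/G_{Y_j}(j,j)^{1/2}$. Theorem~\ref{thm:main} bounds the number of nonzeros per row. We have $z_j^\top Sz_j=\hat z_j^\top S\hat z_j=1$. By \eqref{eq:union}, which is invariant under diagonal scaling,
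\[
z_j^\top S\hat z_j=\big(G_{Y_j}(j,j)/G_{X_j}(j,j)\big)^{1/2}\ge1-Ne^{-2T}.
\]
Thus $E=L^\top(\hat Z-Z)$ satisfies $\|E\|_F^2\le2N^2e^{-2T}\le\varepsilon^2/9$. It remains to note that $\hat Z^\top S\hat Z-I=E+E^\top+E^\top E$.
\end{proof}

In particular, $(1-\varepsilon)S^{-1}\preceq\hat Z\hat Z^\top\preceq(1+\varepsilon)S^{-1}$. Every entry $(S^{-1})_{ij}$ is therefore the inner product of two rows with polylogarithmically many nonzeros, up to an error of $\varepsilon\sqrt{(S^{-1})_{ii}(S^{-1})_{jj}}$.

\begin{example}
Consider the tensorized Babu\v{s}ka--Shen polynomials of degree at most $p$ in each variable, in $H^1_0((-1,1)^2)$. Their stiffness matrix splits by parity into four blocks of the form \eqref{eq:kron} \cite{CSV2}. Proposition~\ref{prop:fsai} gives a basis of the same space whose Gram matrix is within $\varepsilon$ of the identity. This basis has $O(p^2\log^5p\,\log^2(p/\varepsilon))$ nonzero Babu\v{s}ka--Shen coefficients in total, while a full triangular factor has order $p^4$. This proves a compression of the kind studied numerically in \cite{CSV2}, although our ordering depends on $p$ and is not by degree. For this particular matrix, wavelet preconditioners were constructed in \cite{BSS}.
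\end{example}

We next show that the square root in the decay rate cannot be improved. We use the difference estimate and the Harnack inequality on $\mathbb Z^2$ \cite[Section 6.3]{LL} in the following combined form. If $u\ge0$ is discrete harmonic in a ball of radius $r\ge1$ about $z$, then $u(z')\le(1+C/r)u(z)$ for each neighbor $z'$ of $z$.

\begin{proposition}\label{prop:sharp}
Let $S$ be given by \eqref{eq:kron} with $M_1=M_2=\mathrm{tridiag}(-1,2,-1)$ of order $n\ge2$, so that $N=n^2$. Fix any ordering and any $1\le T\le N^{1/8}$. If each of the sets $J(x)=\{j:|Z_{xj}|\ge e^{-T}\|Z_{x,:}\|\}$ has at most $K$ elements, then
\[
K+1\ge c\,T^2/\log^2N .
\]
\end{proposition}

\begin{proof}
We may assume that $n$ is large and that $K\le\sqrt n$, since $T^2\le\sqrt n$. Identify the indices with grid points, and let $Q$ be the set of those in $[n/4,3n/4]^2$. Draw $x,y$ independently and uniformly from $Q$. The probability that $J(x)$ has a point within distance $n^{2/3}$ of $y$, or that $J(y)$ has one within that distance of $x$, is at most $CKn^{-2/3}<1$. So we can fix $x,y\in Q$ for which all points of $Y=J(x)\cap J(y)$ are farther than $n^{2/3}$ from both $x$ and $y$.

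By \eqref{eq:walks} and \eqref{eq:cols}, $Z_{xj}Z_{yj}$ is the contribution to $(S^{-1})_{xy}$ of the walks whose highest-numbered vertex is $j$. Since $\|S^{-1}\|\le N$, it follows that
\begin{equation}\label{eq:small}
G_Y(x,y)\le\sum_{j\notin Y}Z_{xj}Z_{yj}\le N^2e^{-T}.
\end{equation}

For a lower bound let $u=G_Y(\cdot,y)$ and $\delta(z)=1+\mathrm{dist}(z,Y\cup\{y\})$. Note that $u(y)\ge1/4$. For $z\in Q\setminus Y$ and each neighbor $z'$ we have
\begin{equation}\label{eq:harnack}
u(z')\le e^{C/\delta(z)}u(z).
\end{equation}
Indeed, $u(z')\le4u(z)$ always holds, and for large $\delta(z)$ the function $u$ is harmonic in a ball of radius $c\,\delta(z)$ about $z$.

Pick $w\in Q$ uniformly. Join $y$ to $w$ and $w$ to $x$ by monotone lattice paths that stay within distance $2$ of the straight segments. The expected number of visits to a point $z$ is at most $C/(1+|z-x|)+C/(1+|z-y|)$. In particular, the path meets $Y$ with probability at most $CKn^{-2/3}<1/2$.

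At most $C(K+1)t^2$ points have $\delta\le t$. Hence $\sum_{z\in A}1/\delta(z)\le C\sqrt{(K+1)|A|}$ for every set $A$. Applying this to the dyadic annuli about $x$ and about $y$, we see that the expected sum of $1/\delta$ along the path is at most $C\sqrt{K+1}\log n$. Some choice of $w$ gives a path that avoids $Y$ and whose sum is at most twice the expected value. Using \eqref{eq:harnack} along this path, we get
\[
G_Y(x,y)=u(x)\ge\tfrac14\exp\big(-C\sqrt{K+1}\,\log n\big).
\]
Comparison with \eqref{eq:small} completes the proof.
\end{proof}

Taking $T=N^{1/8}$ shows that $T^2$ in \eqref{eq:intro} cannot be replaced by $T^\alpha$ with $\alpha<2$, whatever power of $\log N$ is allowed.

\section{More general settings}\label{sec:gen}
Both assumptions of Theorem~\ref{thm:main} can be relaxed. The comparison matrix $\bar S$ of an SPD matrix $S$ has the same diagonal as $S$ and the off-diagonal entries $-|S_{xy}|$. One calls $S$ an \emph{H-matrix} if $\bar S$ is positive definite. This is the case, for instance, under strict diagonal dominance. Quantities computed from $\bar S$ carry a bar.

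\begin{proposition}
Let $S$ be an SPD H-matrix whose graph has no $K_t$ minor. Then Theorem~\ref{thm:main} and Proposition~\ref{prop:fsai} hold for $S$, with $\bar\rho_{ij}$ in place of $\rho_{ij}$ and with constants depending only on $t$.
\end{proposition}

\begin{proof}
Planarity was used only to exclude a $K_5$ minor in Proposition~\ref{prop:lower}. The same proof works for $K_t$, with $\sigma$ depending on $t$. So Theorem~\ref{thm:main} holds for $\bar S$, and we use its ordering. For the proofs of part i) and of Proposition~\ref{prop:fsai} to apply to $S$, it suffices that
\begin{equation}\label{eq:compare}
|\rho_X|\le\bar\rho_X,\qquad
\frac{G_X(v,v)}{G_{X\cup B}(v,v)}\le\frac{\bar G_X(v,v)}{\bar G_{X\cup B}(v,v)} .
\end{equation}
Scale so that $\bar S$ has positive row sums. Since $|P(\omega)|=\bar P(\omega)$, the series \eqref{eq:walks} for $S$ converges absolutely. As before, $g_v^X(x)$ is the sum of $P(\omega)$ over the walks from $x$ that avoid $X$ and end at their first visit to $v$. Thus $|g_v^X|\le\bar g_v^X$, which gives the first inequality.

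Let $R_X$ be the sum of $P(\omega)$ over the walks from $v$ that avoid $X$ and end at their first return to $v$. Then $1/G_X(v,v)=S_{vv}(1-R_X)$, and so
\[
\frac{G_X(v,v)}{G_{X\cup B}(v,v)}=1+\frac{R_X-R_{X\cup B}}{1-R_X}.
\]
The numerator is a sum over walks that meet $B$, so it is at most $\bar R_X-\bar R_{X\cup B}$. The denominator is at least $1-\bar R_X>0$. This gives the second inequality in \eqref{eq:compare}.
\end{proof}

Some restriction on the graph is necessary, and Kronecker structure cannot replace it.

\begin{proposition}
Let $S=M\otimes I\otimes I+I\otimes M\otimes I+I\otimes I\otimes M$ with $M=\mathrm{tridiag}(-1,2,-1)$ of order $n$, so that $N=n^3$. In every ordering, at least $cN^{4/3}$ entries of $Z$ satisfy $|Z_{ij}|\ge cN^{-2/3}\|Z_{i,:}\|$.
\end{proposition}

\begin{proof}
Let $x_i$ be the grid point numbered $i$. By \eqref{eq:walks}, $G_X(i,j)$ is bounded by the Green function of $\mathbb Z^3$, which is at most $C/(1+|x_i-x_j|)$ \cite[Section 4.3]{LL}. Also $G_{X_j}(j,j)\ge1/6$. Hence \eqref{eq:cols} gives
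\[
0\le Z_{ij}\le\frac{C}{1+|x_i-x_j|},\qquad\|Z_{i,:}\|\le C .
\]
If column $j$ has $s_j$ entries of size at least $\eta$, it follows that $\one^\top z_j\le Cs_j^{2/3}+\eta N$.

The smallest eigenvalue of $S$ is at most $CN^{-2/3}$. Its unit eigenvector $\phi$ is a product of sines, and $(\one^\top\phi)^2\ge cN$. Using $s_j\le N$, we obtain
\[
cN^{5/3}\le\one^\top S^{-1}\one=\sum_j(\one^\top z_j)^2\le CN^{1/3}\sum_js_j+2\eta^2N^3 .
\]
Now take $\eta$ to be a small multiple of $N^{-2/3}$.
\end{proof}

\section{Conclusions}
Every Stieltjes matrix with a planar graph, and every Kronecker sum of two tridiagonal SPD matrices, has an ordering in which the sorted rows of $L^{-\top}$ decay root-exponentially. The rate depends only on $\log N$. The square root in the exponent is optimal, and no such bound holds for the three-dimensional Laplacian.

The results are asymptotic: we have not optimized the constant or the power of $\log N$. We do not know whether a suitable ordering can be computed in nearly linear time. Kronecker sums of two matrices of larger bandwidth also remain open, since their graphs need not exclude a fixed minor.

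\section*{Appendix}
Here we give the proof of Proposition~\ref{prop:path}.

\begin{proof}
We work on the component $\mathcal C$ of $\GG-X$ that contains $x$ and $y$. If $v\notin\mathcal C$, then $g$ vanishes on $\mathcal C$ and the inequality is trivial. If $v\in\mathcal C$, then $g$ is supported in $\mathcal C$.

Identify each edge $uz$ of $\mathcal C$ with $[0,1]$, give it the weight $c_{uz}=-S_{uz}$, and write $\int f=\sum_{uz}c_{uz}\int_0^1f(t)\,dt$. Extend vectors linearly along the edges, and denote differentiation along an edge by a prime. With $k_z=\sum_{u\in\mathcal C}S_{zu}>0$, vectors supported in $\mathcal C$ satisfy
\begin{equation}\label{eq:form}
f^\top S\varphi=\int f'\varphi'+\sum_{z\in\mathcal C}k_zf(z)\varphi(z).
\end{equation}
Since $f'$ is constant on each edge, \eqref{eq:form} remains true for any extension of $\varphi$ that is smooth on each closed edge.

\emph{The path.} Let $a=G(\cdot,x)$ and $b=G(\cdot,y)$, extended linearly. Both are positive on $\mathcal C$. On the edges define
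\[
w=\sqrt{ab/G(x,y)},\qquad\theta=\log(b/a).
\]
Then $w(x)^2=G(x,x)$ and $w(v)^2=h\,G(v,v)$, where $h=h_{xy}(v)$. On an edge oriented from $u$ to $z$, the function $ab'-ba'$ is constant, and
\[
J_{uz}:=c_{uz}\,\frac{a(u)b(z)-a(z)b(u)}{G(x,y)}=c_{uz}\,w^2\theta' .
\]
Moreover,
\[
\sum_zJ_{uz}=\frac{b(u)(Sa)_u-a(u)(Sb)_u}{G(x,y)}=\delta_{ux}-\delta_{uy}.
\]
So $J$ is a unit flow from $x$ to $y$. It has no directed cycles, because $\theta$ increases strictly in the direction of the flow. It is therefore a convex combination of directed paths. This defines a random path $\gamma$ that uses the edge $uz$ with probability $|J_{uz}|$.

For any function $\Phi$ that is continuous on $\mathcal C$ and smooth on each edge, the expected total variation of $\Phi$ along $\gamma$ is thus $\int w^2|\theta'||\Phi'|$. Since $\theta$ is monotone along $\gamma$, the choice $\Phi=\theta$ gives
\[
\int w^2\theta'^2=\theta(y)-\theta(x)=2d(x,y).
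\]
Let $\psi_z$ be the piecewise linear hat function at $z$, and put $\mu_0(z)=\int\psi_zw^2\theta'^2$. Then $\sum_z\mu_0(z)=2d(x,y)$. By convexity of $g^{2\ell}$ on each edge,
\begin{equation}\label{eq:convex}
\int g^{2\ell}w^2\theta'^2\le\sum_z\mu_0(z)g(z)^{2\ell}.
\end{equation}
Neither $\gamma$ nor $\mu_0$ depends on $v$ or $g$.

\emph{The test function.} Take $\Phi=g^{\ell+1}\,w(v)/w$. Since $2w'/w=a'/a+b'/b$, we have $w\Phi'=w(v)\,g^\ell\,\Psi$, where
\[
\Psi=\ell g'+\frac12\Big(g'-g\frac{a'}a\Big)+\frac12\Big(g'-g\frac{b'}b\Big).
\]
From \eqref{eq:form} we get $\int g'^2\le g^\top Sg$, and also Picone's identity
\[
\int\Big(g'-g\frac{a'}a\Big)^2=g^\top Sg-a^\top S\,(g^2/a)=g^\top Sg-\frac{g(x)^2}{a(x)}\le g^\top Sg .
\]
The same bound holds for $b$. By the triangle inequality, $\int\Psi^2\le(\ell+1)^2g^\top Sg\le2(\ell+1)^2/G(v,v)$. The Cauchy--Schwarz inequality and \eqref{eq:convex} now give
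\[
\Big(\int w^2|\theta'||\Phi'|\Big)^2\le w(v)^2\int\Psi^2\int g^{2\ell}w^2\theta'^2
\le2(\ell+1)^2\,h\sum_z\mu_0(z)g(z)^{2\ell}.
\]
At the starting point of the path, $g\le g_v$ yields
\[
\Phi(x)^2\le g(x)^{2\ell}\,g_v(x)^2\,\frac{h\,G(v,v)}{G(x,x)}=h\,g(x)^{2\ell}\rho(x,v)^2\le h\,g(x)^{2\ell}.
\]
The maximum of $\Phi$ on $\gamma$ is at most $\Phi(x)$ plus the total variation. Hence
\begin{equation}\label{eq:max}
\big(2\,\EE\max_\gamma\Phi\big)^2\le h\sum_z\mu(z)g(z)^{2\ell},\qquad
\mu(z)=8\delta_{zx}+16(\ell+1)^2\mu_0(z).
\end{equation}
The total weight is $8+32(\ell+1)^2d(x,y)$, as required.

\emph{Conclusion.} Let $z\in\mathcal C$ be a vertex with $G(z,z)\le2G(v,v)$. By \eqref{eq:update}, $a(v)\ge a(z)g_z(v)$ and $b(v)\ge b(z)g_z(v)$. Therefore
\[
\frac{w(v)}{w(z)}\ge g_z(v)=g_v(z)\frac{G(v,v)}{G(z,z)}\ge\frac{g(z)}2 .
\]
So $g(z)^{\ell+2}\le2\Phi(z)$, and the proposition follows from \eqref{eq:max}.
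\end{proof}

\end{document}
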